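# SHARP WORST-CASE RATES FOR ANNEALED BIRTH–DEATH SAMPLING UNDER LÉVY RANDOM FIELD PRIORS

Claude

*Autonomous unpublished manuscript*

We determine how the small jumps of a Lévy random field prior affect the accuracy that a birth–death sampler reaches in polynomial time. We treat fixed design Poisson and Gaussian regression with a bounded kernel satisfying a covering condition. The priors are truncations of a class of symmetric fields of index $\alpha\in[0,2)$, which includes the gamma and stable fields. After an annealed burn-in of polynomial length, the state of the sampler is consistent on the closed span of the kernels, whether or not the chain has mixed. If the kernel satisfies a smoothness condition of order $s>1/2$, and the truth is a kernel mixture of bounded total variation, the squared error is at most $n^{e(\alpha)-1+o(1)}$, where $e(\alpha)=(\alpha\vee1)/(2+\alpha(2s-1))$. For Gaussian errors we construct, for each $s$, one kernel on which this worst-case exponent is sharp for every $\alpha$, even over runs of length $\exp(n^c)$ with $c$ small. On that kernel the exact posterior has the minimax exponent for all $\alpha\le1$. The sampler has it only at the Cauchy index $\alpha=1$.

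*Keywords and phrases:* Lévy random fields; reversible jump; posterior consistency; minimax rates; metastability.

## 1. Introduction

In this paper we study the output of Markov chain samplers for regression models with Lévy random field priors. These models write the regression function as $\sum_j u_jK(\cdot,\omega_j)$, where the atoms $(u_j,\omega_j)$ form a Poisson process. Pillai and Wolpert [2008] studied their posterior consistency, on Hölder sieves, and stressed two features. The coefficients need not be absolutely summable, and the posterior can be explored by changing one atom at a time. We show that the first feature decides how well the second works.

Later work developed the methodology [Wolpert *et al.* 2011] and obtained contraction rates for symmetric gamma mixtures [Naulet and Barat 2018] and heavy-tailed series [Agapiou and Castillo 2024]. Such rates describe the target distribution, and they reach a sampler only once it has mixed. Polynomial mixing is known for variable selection under eigenvalue and signal conditions [Yang *et al.* 2016], and for Gaussian priors from a good initial point [Nickl and Wang 2024]. From a cold start it can fail [Bandeira *et al.* 2023].

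We analyse the sampler directly, for an arbitrary dictionary of kernels satisfying a covering condition. Let the Lévy density behave like $|u|^{-1-\alpha}$ near zero, so that the field has infinite variation exactly when $\alpha\ge1$. Over kernels of smoothness $s$ and truths of bounded total variation, the worst-case mean square error of the sampler in Gaussian regression is $n^{e(\alpha)-1+o(1)}$, where
$$e(\alpha)\equiv\frac{\alpha\vee1}{2+\alpha(2s-1)}.\tag{1.1}$$
The upper bound, which also holds for Poisson regression, is Theorem 4.1. The lower bound is Theorem 5.1. The function $e$ has its unique minimum at $\alpha=1$, where it gives the minimax rate $n^{-2s/(2s+1)}$. For example, at $s=1$ the gamma field gives $n^{-1/2}$, and the stable fields of index $1/2$, $1$ and $3/2$ give $n^{-3/5}$, $n^{-2/3}$ and $n^{-4/7}$.

Below index one the loss is purely computational, since the exact posterior has the optimal exponent (Theorem 4.2). At index one, with a suitable base measure, the sampler is minimax up to logarithms for each individual compact dictionary (Theorem 4.3).

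The reason is as follows. A new atom pays, in likelihood, for the part of its kernel that the other atoms cannot cancel. Small jumps are born almost freely and do much of this cancelling. Below index one there can be too few of them, and the chain is trapped. Above index one their own fluctuations dominate the error.

We use the principle that a reversible chain quickly becomes *locally* stationary. It was developed by Balasubramanian *et al.* [2022] and by Liu *et al.* [2024], who applied it to independent sets and to weak recovery in spiked models. We combine it with the annealing identity of Jarzynski [1997] and Neal [2001]. Smoothness is measured by leverage, as in Bach [2017]. The cancellation has a deterministic analogue in the orthogonal greedy algorithm [Siegel and Xu 2022]. The main new step is Lemma 3.5, which shows that the small jumps produce it in every local equilibrium.

Section 2 describes the model and the sampler. Section 3 bounds the likelihood at local equilibria. Section 4 derives the statistical consequences, and Section 5 proves sharpness. Three auxiliary lemmas are in the Appendix.

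## 2. Kernel Model

Fix design points $x_1,\dots,x_n\in\mathcal X$. We identify a function $\theta$ with its vector of values, write $|\cdot|$ for the Euclidean norm, and set $\|\theta\|_n^2\equiv|\theta|^2/n$ and $\ell\equiv\log n$. Throughout, $n$ is large, and the positive constants $c,C$ depend only on the constants in the hypotheses.

Let $\pi$ be a probability measure on a Polish space $\Omega$, and let $K:\mathcal X\times\Omega\to\mathbb R$ be Borel. For a finite signed measure $\mu$, with total variation $\|\mu\|$, set
$$k_\omega\equiv(K(x_i,\omega))_{i\le n},\qquad \mathcal K\mu\equiv\int k_\omega\,\mu(d\omega),\qquad\Sigma\equiv\int k_\omega k_\omega^{T}\pi(d\omega).$$

**Condition A:** $|K|\le1$, and there is $p_0$ such that $\pi\{\omega':|k_{\omega'}-k_\omega|\le\delta\}\ge(\delta/n)^{p_0}$ for all $\omega$ and all $\delta\in(0,1]$.

The maximal leverage is
$$D(a)\equiv\sup_\omega\,a\,k_\omega^T(I+a\Sigma)^{-1}k_\omega\le an,\qquad a>0.$$
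It increases with $a$, while $D(a)/a$ decreases.

### 2.1. Lévy Random Fields

Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. We consider Lévy densities of the form $\int_0^\infty\varphi_\tau(u)v(\tau)\,d\tau/\tau$, with an index $\alpha\in[0,2)$.

**Condition B:** The function $v\ge0$ is $C^1$ and non-increasing, $\int_1^\infty v(\tau)d\tau/\tau<\infty$, and for $\tau\le1$,
$$v(\tau)\ge c\tau^{-\alpha},\qquad v(\tau)+\tau|v'(\tau)|\le C\tau^{-\alpha}.$$

The symmetric stable field has $v(\tau)\propto\tau^{-\alpha}$. The symmetric gamma field, with Lévy density $e^{-|u|}/|u|$, has $v(\tau)=2e^{-\tau^2/2}$ and $\alpha=0$. Conditions A and B are assumed from now on.

Let $\kappa\in[1,\sqrt n]$ be any number with
$$D(\kappa^{\alpha-2})\le\kappa^\alpha,\qquad\text{and set}\quad N\equiv\kappa^{\alpha\vee1}.\tag{2.1}$$
The choice $\kappa=\sqrt n$ always works, and we make it when $\alpha=0$. For explicit exponents we use one more condition, with $s>1/2$.

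**Condition C:** $D(a)\le n^{o(1)}(an)^{1/(2s)}$, uniformly in $a$.

Under Condition C we may take $\kappa=n^{1/(2+\alpha(2s-1))+o(1)}$, so that $N=n^{e(\alpha)+o(1)}$.

**Example 2.1.** Let $\pi$ be uniform on $[0,1]^d$, and let $\omega\mapsto k_\omega$ be Hölder smooth of order $r>0$ for $\|\cdot\|_n$, uniformly in $n$. If $|K|\le1$, Condition A holds. The leverage at $\omega$ is the minimum over $f$ of $\int f^2d\pi+a|k_\omega-\mathcal K[f\pi]|^2$. A smoothing kernel $f$ of bandwidth $h$ that reproduces polynomials bounds it by $C(h^{-d}+anh^{2r})$. Hence Condition C holds with $s=1/2+r/d$.

### 2.2. Truncation

A sampler holds finitely many atoms, so the field must be truncated. Fix any $c_1\ge10/(2-\alpha)$, let $\epsilon\equiv n^{-c_1}$, and set
$$\lambda(d\tau)\equiv1_{[\epsilon,n]}(\tau)v(\tau)\frac{d\tau}\tau,\qquad p(u)\equiv\int\varphi_\tau(u)\lambda(d\tau),\qquad\nu(du\,d\omega)\equiv p(u)\,du\,\pi(d\omega).$$
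The total mass of $\nu$ is $\nu_+\le C\ell\epsilon^{-\alpha}$. For $t\le1$,
$$\int\Big(1\wedge\frac{u^2}{t^2}\Big)p(u)\,du\le\int\Big(1\wedge\frac{\tau^2}{t^2}\Big)\lambda(d\tau)\le C\min\{\ell t^{-\alpha},\,t^{-(\alpha\vee1)}\}.\tag{2.2}$$
The prior $\Pi$ is the law of a Poisson process $X=\{\xi_j\}_{j\le J}$ with intensity $\nu$, where $\xi_j=(u_j,\omega_j)$. The associated function is $\theta=\sum_ju_jk_{\omega_j}$. We often use Mecke's formula,
$$\mathbb E_\Pi\sum_{\xi\in X}F(X-\xi,\xi)=\mathbb E_\Pi\int F(X,\xi)\,\nu(d\xi).$$

### 2.3. The Sampler

Let $V(\theta)$, also written $V(X)$, be the negative log likelihood. We assume that
$$V\ge0\text{ is convex},\qquad\nabla V\text{ is }L\text{-Lipschitz},\qquad1\le L\le n,\qquad V(0)\le n^2.\tag{2.3}$$
Then $|\nabla V|^2\le2LV$ and $V(\theta)\le2V(0)+L|\theta|^2$.

For $\beta\le1$ let $\Pi_\beta\propto e^{-\beta V}\Pi$. The following Metropolis moves, run in continuous time, are reversible for $\Pi_\beta$ (compare Green [1995]). Here $\Delta$ is the proposed change in $\beta V$.

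1. *Birth.* At rate $\nu(d\xi)$, propose adding $\xi$. Accept with probability $1\wedge e^{-\Delta}$.
2. *Death.* At rate one per atom, propose deleting it. Accept with probability $1\wedge e^{-\Delta}$.
3. *Update.* At rate one per atom, propose $u'\sim N(u,\epsilon^2)$. Accept with probability $1\wedge\{e^{-\Delta}p(u')/p(u)\}$.

Any further reversible moves of bounded rate, such as relocations, splits and merges, may be added.

Choose $k_*$ with $n^4\le2^{k_*}<2n^4$, and set $\beta_k\equiv2^{k-k_*}$. Start from $X_0\sim\Pi$. In stage $k<k_*$, run the chain for $\Pi_{\beta_k}$ for an independent time, uniform on $[0,T]$. The last stage, $k=k_*$, runs the chain for the ordinary posterior $\Pi_1$ indefinitely.

Let $X_k$ be the state at the start of stage $k$, and set
$$A_k\equiv\beta_0V(X_0)+\sum_{i<k}\beta_iV(X_{i+1}).$$
If $X$ is the state at a fixed or independent time of stage $k$, then for $F\ge0$,
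$$\mathbb E\big[e^{-A_k}F(X)\big]=\int Fe^{-\beta_kV}d\Pi.\tag{2.4}$$
This is the identity of Jarzynski and Neal. It is clear at the start of stage 0 and is preserved within a stage by invariance. It passes to the next stage because $\beta_{k+1}=2\beta_k$.

## 3. Local equilibria

The next theorem holds for arbitrary data satisfying (2.3). It says that at each temperature the chain fits the data nearly as well as any kernel mixture of moderate total variation.

**Theorem 3.1.** *There is $c_2$ such that the following holds for $T\ge n^{c_2}$. Let $k<k_*$, and let $E$ be an event of probability at least $1/2$ determined by the start of stage $k$. Then for every finite signed measure $\mu$,*
$$\mathbb E[\beta_kV(X_{k+1})\mid E]\le\beta_kV(\mathcal K\mu)+L\ell^C(\kappa^\alpha+\|\mu\|\kappa).\tag{3.1}$$
*Moreover $\mathbb EA_{k_*}\le V(\mathcal K\mu)+L\ell^C(\kappa^\alpha+\|\mu\|\kappa)$.*

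Fix $k$, and write $\beta=\beta_k$ and $W=\beta V$. Let $\rho$ be the law of $X_{k+1}$ given $E$, and let $G\equiv(d\rho/d\Pi_\beta)^{1/2}$. Call a quantity *negligible* if its size is at most $n^CT^{-1/2}$. The constant $c_2$ is chosen last.

For the proof only, attach to each atom an independent scale $\tau_j$ with law $\varphi_\tau(u_j)\lambda(d\tau)/p(u_j)$, and put $z_j\equiv u_j/\tau_j$. The *skeleton* $S$ is the collection of points $\sigma_j=(\tau_j,\omega_j)$. Under $\Pi$ it is Poisson with intensity $\lambda\otimes\pi$, and given $S$ the $z_j$ are independent standard normal.

With $Z\equiv\int e^{-W}d\Pi$, set
$$\mathfrak M(dX\,d\xi)\equiv Z^{-1}\min\{e^{-W(X)},e^{-W(X+\xi)}\}\,\Pi(dX)\nu(d\xi).$$
The Dirichlet form of moves 1–3 is
$$\begin{aligned}\mathcal E(G)={}&\int(G(X+\xi)-G(X))^2\,d\mathfrak M\\&+\frac1{2Z}\int(G(X+\xi)-G(X+\xi'))^2\min\{p(u)e^{-W(X+\xi)},p(u')e^{-W(X+\xi')}\}\,\varphi_\epsilon(u-u')\,du\,du'\,d\pi\,d\Pi,\end{aligned}$$
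where $\xi=(u,\omega)$ and $\xi'=(u',\omega)$.

**Lemma 3.2.** *With norms in $L_2(\rho)$,*
$$\|W\|_2\le Cn^4,\qquad\Big\|\sum_j(1+z_j^2)\Big\|_2\le C(\nu_++n^4),\qquad\mathcal E(G)\le Cn^4/T.$$

*Proof.* Under $\Pi$ we have $\mathbb E|\theta|^4\le3n^2\,\mathbb E(\sum\tau_j^2)^2\le Cn^6$. Hence $\|V(X_0)\|_2\le Cn^4$ and $\|A_0\|_2\le C$. At any time of stage $k$, (2.4) gives
$$\mathbb Ee^{W-A_k}=1,\qquad\mathbb Ee^{W-A_k+\sum(1+z_j^2)/4}=\exp\{(\sqrt2e^{1/4}-1)\nu_+\}\le e^{\nu_+}.$$
If $\mathbb Ee^U\le1$ then $\|U_+\|_2\le2$. So $\|A_{k+1}\|_2\le2\|A_k\|_2+2$, and $\|A_k\|_2\le Cn^4$ for all $k$. The first two bounds follow, since conditioning on $E$ costs a constant factor.

For bounded $f$, Jensen's inequality, (2.4) and $Z\le1$ give
$$\mathbb E[f(X_k)-A_k\mid E]\le\log2+\log\int e^fd\Pi_\beta.$$
So the law of $X_k$ given $E$ has relative entropy at most $Cn^4$ with respect to $\Pi_\beta$. If $G_t^2$ is the density at time $t$ of the stage, the entropy decreases at rate at least $4\mathcal E(G_t)$. Finally $G^2=T^{-1}\int_0^TG_t^2\,dt$, and $\mathcal E(G)$ is a convex function of $G^2$. ∎

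The same argument gives $\mathbb EJ\le n^C$ at all times. The burn-in therefore uses at most $n^CT$ proposals of types 1–3 on average.

In the rest of this section $\mathbb E$ refers to $\rho$. Define
$$\bar G(S)^2\equiv\mathbb E_{\Pi_\beta}[G^2\mid S],\qquad Z(S)\equiv\mathbb E_\Pi[e^{-W}\mid S],\qquad b(S,\sigma)\equiv\frac{Z(S+\sigma)}{Z(S)},$$
and $\Delta(X,\xi)\equiv W(X+\xi)-W(X)$. The next lemma gives approximate forms of the Georgii–Nguyen–Zessin equation.

**Lemma 3.3.** *The norm $\|G-\bar G\|$ in $L_2(\Pi_\beta)$ is negligible. So are the following differences, uniformly in $|F|\le1$:*
$$\mathbb E\sum_{\xi\in X}F(X-\xi,\xi)\big(1\wedge e^{\Delta(X-\xi,\xi)}\big)-\mathbb E\int F(X,\xi)\big(1\wedge e^{-\Delta(X,\xi)}\big)\nu(d\xi),\tag{3.2}$$
$$\mathbb E\sum_{\sigma\in S}\frac{F(S-\sigma,\sigma)}{b(S-\sigma,\sigma)}-\mathbb E\int F(S,\sigma)\,(\lambda\otimes\pi)(d\sigma).\tag{3.3}$$

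*Proof.* Under $\Pi_\beta$ and given $S$, the coefficients have density proportional to $e^{-U}$, where $U=\sum u_j^2/(2\tau_j^2)+W$. Here $\nabla^2U\succeq n^{-2}I$ and $\partial_j^2U\le2\epsilon^{-2}$. Let $\mathcal E_j^S$ be the Dirichlet form of the Metropolis update of $u_j$ for this density, with $N(0,\epsilon^2)$ increments.

A minimum of two integrals over $\tau$ is at least the integral of the minimum. By Mecke's formula, the second term of $\mathcal E(G)$ therefore dominates $\int\sum_j\mathcal E_j^S(G)\,\Pi_\beta(dS)$. Lemma 6.1 now gives
$$\|G-\bar G\|^2\le2\int\operatorname{Var}(G\mid S)\,d\Pi_\beta\le n^C\mathcal E(G).$$

By Mecke's formula and Cauchy–Schwarz, (3.2) is bounded in size by
$$\int|G(X+\xi)^2-G(X)^2|\,d\mathfrak M\le\mathcal E(G)^{1/2}\big\{(\mathbb EJ)^{1/2}+\nu_+^{1/2}\big\},$$
which is negligible. Replacing $G$ by $\bar G$ changes this integral by at most
$$\int(J+\nu_+)|G^2-\bar G^2|\,d\Pi_\beta\le2\|G-\bar G\|\,\|J+\nu_+\|_2.$$

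Given $X$ and $\sigma$, a coefficient $u\sim N(0,\tau^2)$ satisfies $|u|\le\epsilon$ and $u\langle\nabla W,k_\omega\rangle\le0$ with probability at least $c\epsilon/n$. In that case $\Delta\le Ln\epsilon^2\le1$. So the marginal of $\mathfrak M$ on $(S,\sigma)$ dominates $(c\epsilon/n)\,\Pi_\beta\otimes\lambda\otimes\pi$. Hence
$$\int|\bar G(S+\sigma)^2-\bar G(S)^2|\,d(\Pi_\beta\otimes\lambda\otimes\pi)$$
is negligible. By Mecke's formula this integral bounds (3.3). ∎

We next bound the price of a new skeleton point. Set
$$\Gamma_S\equiv\sum_j\tau_j^2k_{\omega_j}k_{\omega_j}^T,\qquad R_S\equiv(L^{-1}I+\Gamma_S)^{-1},\qquad g_S\equiv\mathbb E_{\Pi_\beta}[\nabla W(\theta)\mid S],$$
$$q(\omega)\equiv k_\omega^TR_Sk_\omega,\qquad Q\equiv\sup_\omega q(\omega)\le Ln,\qquad h(\omega)\equiv\langle g_S,k_\omega\rangle.$$
Thus $q(\omega)$ measures the part of $k_\omega$ that the existing atoms cannot cancel.

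**Lemma 3.4.** *For $\sigma=(\tau,\omega)$, with $q=q(\omega)$ and $h=h(\omega)$,*
$$b(S,\sigma)\ge(1+\tau^2q)^{-1/2}\exp\Big\{\frac{\tau^2h^2}{2(1+\tau^2q)}\Big\}.$$

*Proof.* Write $\theta=\Phi z$, so that $\Phi\Phi^T=\Gamma_S$. For $y\in\mathbb R^J$, shifting $z$ by $y$ gives
$$\frac{\mathbb E_\Pi[e^{-W(\theta+uk_\omega)}\mid S]}{Z(S)}=\mathbb E_{\Pi_\beta}\Big[e^{W(\theta)-W(\theta+uk_\omega-\Phi y)+\langle y,z\rangle-|y|^2/2}\,\Big|\,S\Big].$$
Integration by parts gives $\mathbb E_{\Pi_\beta}[z\mid S]=-\Phi^Tg_S$. By smoothness of $W$ and Jensen's inequality, the right side is at least
$$\exp\{-uh-\tfrac12(L|uk_\omega-\Phi y|^2+|y|^2)\}.$$
The best $y$ gives $\exp\{-uh-u^2q/2\}$. Integrate against $\varphi_\tau(u)$. ∎

**Lemma 3.5.** $\mathbb EQ\le L\ell^C\kappa^2$.

*Proof.* This is trivial for $\alpha=0$, so let $\alpha>0$. Put $\vartheta\equiv L\kappa^2$, $\tilde q\equiv q+\vartheta$, $r\equiv\lceil\ell\rceil$ and $M\equiv\|\tilde q\|_{L_r(\pi)}$. Then $1\le M\le2n^2$. If $|k_{\omega'}-k_\omega|\le1$, then $q(\omega)\le2\tilde q(\omega')$. So Condition A gives $Q\le CM$.

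Let $t\equiv(rM)^{-1/2}\in[2\epsilon,1]$. We apply (3.3) to
$$F(S,\sigma)\equiv1_{\{\tau\le t\}}\,M^{1-\alpha/2-r}\int\tilde q(\omega')^{r-1}\,\tau^2\,(k_{\omega'}^TR_Sk_\omega)^2\,\pi(d\omega'),$$
which is bounded by $Cn^2$.

*Deaths.* Mark quantities computed from $S+\sigma$ with a plus sign. For $\tau\le t$, the number $\varrho\equiv1+\tau^2q(\omega)$ is at most $1+C/r$. The rank-one inversion formula gives $R_Sk_\omega=\varrho R_+k_\omega$ and $\tilde q_+\le\tilde q\le\varrho\tilde q_+$. Also $b\ge\varrho^{-1/2}$. Therefore
$$\frac{F(S,\sigma)}{b(S,\sigma)}\le CM_+^{1-\alpha/2-r}\int\tilde q_+(\omega')^{r-1}\tau^2(k_{\omega'}^TR_+k_\omega)^2\,\pi(d\omega').$$
For any skeleton,
$$\sum_j\tau_j^2(k_{\omega'}^TR_Sk_{\omega_j})^2=k_{\omega'}^TR_S\Gamma_SR_Sk_{\omega'}\le q(\omega').$$
So the first term of (3.3) is at most $C\,\mathbb EM^{1-\alpha/2}$.

*Births.* Let $B\equiv(I+\kappa^{\alpha-2}\Sigma)/L$. For $k=k_{\omega'}$, (2.1) gives $k^TB^{-1}k\le\vartheta$. By Cauchy–Schwarz and $R_S^2\preceq LR_S$,
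$$q(\omega')^2\le\vartheta\,k^TR_SBR_Sk\le\vartheta q(\omega')+\kappa^\alpha\,k^TR_S\Sigma R_Sk.$$
Hence $k^TR_S\Sigma R_Sk\ge\kappa^{-\alpha}(\tilde q^2-3\vartheta\tilde q)(\omega')$. Condition B gives $\int_\epsilon^t\tau^2\,d\lambda\ge c(rM)^{\alpha/2-1}$. Therefore
$$\int F\,d(\lambda\otimes\pi)\ge\frac{c}{r\kappa^\alpha M^r}\int(\tilde q^{\,r+1}-3\vartheta\tilde q^{\,r})\,d\pi\ge\frac{c\,(M-3\vartheta)}{r\kappa^\alpha}.$$

Comparing the two bounds, we get $\mathbb EM\le3\vartheta+Cr\kappa^\alpha(\mathbb EM)^{1-\alpha/2}$. Thus $\mathbb EM\le6\vartheta+Cr^{2/\alpha}\kappa^2$. ∎

**Lemma 3.6.** $\mathbb E|h(\omega)|\le L\ell^C\kappa$ *for every* $\omega$.

*Proof.* Tilting by $e^{-W}$ lowers the mean of $W$, so $|g_S|^2\le2L\,\mathbb E_\Pi[W\mid S]\le n^C(1+J)$. Hence $\mathbb E|g_S|^2\le n^{2c_3}$ for some $c_3$. Draw $\omega'$ independently from $\pi$ conditioned on $|k_{\omega'}-k_\omega|\le n^{-c_3}$. This set has mass at least $n^{-c_4}$ for some $c_4$, and $\mathbb E|h(\omega)|\le\mathbb E|h(\omega')|+1$.

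For a constant $c_5$, consider the event
$$h(\omega')^2>2(4+q(\omega'))\log\big\{n^{c_5}(1+q(\omega'))^{1/2}\big\}.$$
On it, Lemma 3.4 gives $b(S,(\tau,\omega'))>n^{c_5}$ for all $\tau\in[1/2,1]$. By (3.3) with $F=1_{\{b>n^{c_5}\}}$, its probability is at most $Cn^{c_4-c_5}\mathbb EJ$ plus a negligible term. For large $c_5$ and $c_2$, Cauchy–Schwarz shows that it contributes at most one to $\mathbb E|h(\omega')|$. Off the event, $h(\omega')^2\le C\ell(1+Q)$, and Lemma 3.5 applies. ∎

**Lemma 3.7.** $\mathbb E\sum_j(1-z_j^2)\le L\ell^C\kappa^\alpha$.

*Proof.* Set $\psi\equiv v(\epsilon)\varphi_\epsilon/p$ and $\chi(\tau)\equiv1_{\{\tau\le1\}}\tau|v'(\tau)|/v(\tau)\le C$. We have $(1-u^2/\tau^2)\varphi_\tau=-\tau\partial_\tau\varphi_\tau$ and $v'\le0$. Integration by parts in the conditional law of each $\tau_j$ therefore gives
$$\mathbb E\sum(1-z_j^2)\le\mathbb E\sum\psi(u_j)-\mathbb E\sum\chi(\tau_j).\tag{3.4}$$
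We compare both terms with $v(\epsilon)$.

Apply (3.3) with $F=\chi(\tau)(1+\tau^2q(\omega))^{-1/2}$. Here $F/b\le\chi$ and $\int\chi\,d\lambda=v(\epsilon)-v(1)$. With (2.2) this yields
$$\mathbb E\sum\chi(\tau_j)\ge v(\epsilon)-C\ell\,\mathbb E(1+Q)^{\alpha/2}.\tag{3.5}$$

Keeping only $\tau\in[2\epsilon,3\epsilon]$ in the definition of $p$ shows that $\psi(u)\le Ce^{-3u^2/(8\epsilon^2)}$. Apply (3.2) with $F=\psi(u)(1\vee e^{-\Delta})1_{\{|\Delta|\le1\}}$. Use the inequalities
$$1_{\{|\Delta|>1\}}\le\Delta^2,\qquad e^{-\Delta}1_{\{|\Delta|\le1\}}\le1-\Delta+\Delta^2,$$
and note that $\int\psi\Delta\,d\nu\ge0$ by convexity. We obtain
$$\mathbb E\sum\psi(u_j)\le v(\epsilon)+1+\mathbb E\int\psi\Delta^2d\nu+\mathbb E\sum\psi(u_j)\Delta(X-\xi_j,\xi_j)^2.$$
Adding an atom to $X$, or deleting one, gives $\Delta^2\le4Lnu^2W(X)+L^2n^2u^4$. So the last two terms are at most
$$C\epsilon^2Ln\,\mathbb E[(J+\nu_+)(1+W)]\le C\epsilon^2n^6(\ell\epsilon^{-\alpha}+n^4)\le C,$$
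by Lemma 3.2 and the choice of $\epsilon$. Combine this with (3.4), (3.5) and Lemma 3.5. ∎

*Proof of Theorem 3.1.* Let $\bar{\mathbb E}$ be expectation under $\bar G^2\Pi_\beta$. The skeleton has the same law under $\mathbb E$ and $\bar{\mathbb E}$. Since $G^2-\bar G^2\le2G(G-\bar G)$, every $F\ge0$ satisfies
$$\mathbb EF\le\bar{\mathbb E}F+2\|G-\bar G\|\,\|F\|_2.$$
The last term is negligible for $F=W$ and for $F=\sum z_j^2$. By convexity,
$$\bar{\mathbb E}W\le W(\mathcal K\mu)+\bar{\mathbb E}\langle\nabla W(\theta),\theta\rangle-\int\mathbb Eh(\omega)\,\mu(d\omega).$$
Integration by parts given $S$ shows that $\bar{\mathbb E}\langle\nabla W(\theta),\theta\rangle=\bar{\mathbb E}\sum(1-z_j^2)$. Lemmas 3.6 and 3.7 now give (3.1). Summing over the $k_*\le C\ell$ stages, and using $\mathbb EA_0\le C$, gives the second claim. ∎

## 4. Poisson and Gaussian Regression

Let $\theta_0$ be bounded. In the Gaussian model the $Y_i$ are independent $N(\theta(x_i),1)$, and $d(\theta,\theta')\equiv|\theta-\theta'|$.

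In the Poisson model, fix $\gamma>0$. Let $\Psi(y)\equiv y$ for $y\ge\gamma$, and $\Psi(y)\equiv\gamma e^{y/\gamma-1}$ otherwise. The $Y_i$ are independent $\mathrm{Po}(\Psi(\theta(x_i)))$, and $d(\theta,\theta')\equiv|\Psi(\theta)^{1/2}-\Psi(\theta')^{1/2}|$. For $\theta\ge\gamma$ this is the model of Pillai and Wolpert [2008]. The link is convex and log-concave, so $V$ is convex, with $\nabla^2V\preceq(\gamma^{-1}+\gamma^{-2}\max Y_i)I$.

In both models $d(\theta,\theta')\le C|\theta-\theta'|$, and the Kullback–Leibler divergence from the truth is at most $C|\theta-\theta_0|^2$. Also (2.3) holds with $L=\ell^2$ on an event $\mathcal G$ of probability tending to one. Probabilities now refer to the data and the sampler together.

### 4.1. Consistency and Rates for the Sampler

**Theorem 4.1.** *Let $T\ge n^{c_2}$, and let $\theta$ be the function held by the sampler at any deterministic time of the last stage. In either model:*

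1. *If $\theta_0$ is a uniform limit of finite sums $\sum u_jK(\cdot,\omega_j)$, then $d(\theta,\theta_0)^2/n\to0$ in probability.*
2. *Uniformly over $\theta_0=\mathcal K\mu$ with $\|\mu\|$ bounded, $\mathbb P\{d(\theta,\theta_0)^2>\ell^CN\}\to0$.*

*Under Condition C, the second bound reads $d(\theta,\theta_0)^2/n\le n^{e(\alpha)-1+o(1)}$.*

*Proof.* Set $\Xi\equiv A_{k_*}-V(\theta_0)$. By (2.4), for $F\ge0$,
$$\mathbb E\big[e^{-\Xi}F(Y,X)\big]=\int\mathbb E_\theta F(Y,X)\,\Pi(dX),\tag{4.1}$$
where $\mathbb E_\theta$ averages over data generated from $\theta$. In particular $\mathbb E\Xi_-\le1$. The negative part of $V(\mathcal K\mu)-V(\theta_0)$ also has mean at most one. So Theorem 3.1 gives, for every $\mu$,
$$\mathbb E[\Xi_+1_{\mathcal G}]\le C|\theta_0-\mathcal K\mu|^2+\ell^C(\kappa^\alpha+\|\mu\|\kappa).\tag{4.2}$$

Let $N\le w\le n$, and take the set $\Theta_w$ of Lemma 6.3. Put $r^2\equiv C'w\ell/\log(ew/N)$ with $C'$ large. Then $\Theta_w\cap\{d(\cdot,\theta_0)>r\}$ is covered by $e^{r^2/120}$ $d$-balls of radius $r/10$ with centres in this set. The maximum of the corresponding tests from Lemma 6.2 has both error probabilities at most $e^{-2w}$. Apply (4.1) to the event that this test accepts while $d(\theta,\theta_0)>r$. We get
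$$\mathbb P\{d(\theta,\theta_0)>r\}\le\mathbb P\{\Xi>w\}+Ce^{-w}.\tag{4.3}$$

For part 2, take $w=\ell^{C+1}N$ with $C$ from (4.2), and use Markov's inequality. For part 1, fix $\delta\in(0,1)$, choose $\mu$ with $\|\theta_0-\mathcal K\mu\|_\infty\le\delta$, and take $w=\delta n$. Since $N\le n^{(\alpha\vee1)/2}$, we have $r^2\le C\delta n$. The right side of (4.3) is then at most $C\delta+o(1)$. ∎

Part 1 implies that the mean function converges in the empirical $L_1$ norm, with no restriction to a sieve.

### 4.2. The Exact Posterior

For the posterior itself, every index $\alpha\le1$ attains the bound that the sampler attains at index one.

**Theorem 4.2.** *Let $\alpha\le1$, and let $\kappa_1\in[1,\sqrt n]$ satisfy $D(1/\kappa_1)\le\kappa_1$. In either model, uniformly over $\theta_0=\mathcal K\mu$ with $\|\mu\|$ bounded,*
$$\mathbb E\,\Pi_1\{d(\theta,\theta_0)^2>\ell^C\kappa_1\}\to0.$$
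*Under Condition C one may take $\kappa_1=n^{1/(2s+1)+o(1)}$.*

*Proof.* With $L=\ell^2$, we first show that
$$\mathcal I\equiv\int e^{-L|\theta-\theta_0|^2/2}d\Pi=\mathbb E_\Pi\Big[\det(I+L\Gamma_S)^{-1/2}e^{-\theta_0^TR_S\theta_0/2}\Big]\ge e^{-\ell^C\kappa_1}.\tag{4.4}$$
Let $\pi'\equiv(\pi+|\mu|/\|\mu\|)/2$, or $\pi'\equiv\pi$ if $\mu=0$. Define $\Sigma'$ from $\pi'$, so that $\theta_0\theta_0^T\preceq C\Sigma'$. For $\omega\sim\pi'$, the matrix
$$(\Sigma'+\kappa_1I)^{-1/2}(k_\omega k_\omega^T+\kappa_1I)(\Sigma'+\kappa_1I)^{-1/2}$$
has mean $I$ and norm at most $3\kappa_1$. By the matrix Chernoff bound [Tropp 2012], an average of $j$ copies dominates $I/2$ except with probability $ne^{-j/(24\kappa_1)}$. So there are $j=\lceil C\kappa_1\ell\rceil$ locations with
$$\theta_0\theta_0^T\preceq C\Big(j^{-1}\sum_{i\le j}k_{\omega_i}k_{\omega_i}^T+\kappa_1I\Big).$$
This remains true, with a larger $C$, if each $k_{\omega_i}$ moves by at most one.

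By Conditions A and B, with probability at least $e^{-Cj\ell}$ the skeleton has exactly $j$ points with $\tau>1/(2\kappa_1)$, and they lie at such locations. Then $\theta_0^TR_S\theta_0\le CL\kappa_1$, and these points add at most $Cj\ell$ to $\log\det(I+L\Gamma_S)$.

The remaining points are independent of this event. By (2.2), their contribution to $\Gamma_S$ has mean at most $C\Sigma/\kappa_1$. By concavity, their expected log determinant is at most
$$\log\det(I+CL\Sigma/\kappa_1)\le CL\ell\,D(1/\kappa_1)\le CL\ell\kappa_1.$$
Jensen's inequality gives (4.4).

Let $\bar\theta$ be the mean of the law proportional to $e^{-L|\theta-\theta_0|^2/2}\Pi$. Then $|\bar\theta-\theta_0|^2\le-2\log\mathcal I$. On $\mathcal G$, smoothness and Jensen's inequality give
$$\Xi\equiv-\log\int e^{V(\theta_0)-V}d\Pi\le-\log\mathcal I+\langle\nabla V(\theta_0),\bar\theta-\theta_0\rangle.$$
The last term is centred, with variance at most $C|\bar\theta-\theta_0|^2$. A posterior draw satisfies (4.1) with this $\Xi$, and Lemma 6.3 applies with $N=\kappa_1$. So (4.3) completes the proof. ∎

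### 4.3. Optimality at Index One

The next result needs no smoothness condition.

**Theorem 4.3.** *Consider the Gaussian model with $\alpha=1$, and suppose $\{k_\omega\}$ is compact. There are an integer $j_n\ge1$ and a probability measure $\pi_*$, both depending only on the kernel and the design, with the following properties.*

1. *With base measure $(\pi+\pi_*)/2$, the sampler of Theorem 4.1 satisfies $\mathbb P\{|\theta-\mathcal K\mu|^2>\ell^Cj_n\}\to0$, uniformly over truths $\mathcal K\mu$ with $\|\mu\|\le1$.*
2. *Every estimator $\hat\theta$ satisfies $\sup_{\|\mu\|\le1}\mathbb P\{|\hat\theta-\mathcal K\mu|^2\ge c(j_n-1)\}\ge c$.*

*Proof.* For each integer $j$, let $\pi_j$ maximize $\log\det(I+\Sigma/j)$ over base measures. As in Kiefer and Wolfowitz [1960], differentiating towards a point mass shows that the maximal leverage under $\pi_j$ equals the average leverage:
$$D(1/j)=\operatorname{tr}\,\Sigma(jI+\Sigma)^{-1}\equiv D_j.$$
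Let $j_n$ be the least $j$ with $D_j\le j$, and let $\pi_*\equiv\pi_{j_n}$. Mixing with $\pi$ gives Condition A and at most doubles $D$. So $\kappa=2j_n\wedge\sqrt n$ satisfies (2.1), which proves part 1.

For part 2, suppose $j\equiv j_n-1\ge1$, so that $D_j>j$. Draw $\omega_1,\dots,\omega_j$ independently from $\pi_j$. Set $\theta_0\equiv(\delta/j)\sum z_ik_{\omega_i}$, with standard normal $z_i$ and $\delta=1/144$. Its mixing measure has total variation above one with probability at most $\delta$.

Let $\Gamma\equiv j^{-2}\sum k_{\omega_i}k_{\omega_i}^T$ and $\tilde\Gamma\equiv(I+\Sigma/j)^{-1/2}\Gamma(I+\Sigma/j)^{-1/2}$. Then
$$\mathbb E\operatorname{tr}\tilde\Gamma=D_j,\qquad\mathbb E\operatorname{tr}\tilde\Gamma^2\le D_j+D_j^2/j.$$
The eigenvalues of $\Gamma$ dominate those of $\tilde\Gamma$, so by Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}\Gamma(I+\Gamma)^{-1}\ge\frac{D_j^2}{2D_j+D_j^2/j}\ge\frac j3.$$
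This trace is at most $j$, so it exceeds $j/6$ with probability at least $1/6$. In that case, given the locations and the data, $\theta_0$ is Gaussian with total variance at least $\delta^2j/6$. The inequalities of Anderson and Paley–Zygmund give $|\hat\theta-\theta_0|^2\ge\delta^2j/12$ with conditional probability at least $1/12$. Since $1/72-\delta>0$, part 2 follows. ∎

## 5. Sharpness

Call the additional moves of the sampler *$c$-local* if their total rate is at most $\exp(n^c)$, and each deletes at most $n^c$ atoms and inserts at most $n^c$.

**Theorem 5.1.** *Consider the Gaussian model along $n=4^r$. For each $s>1/2$ there are a fixed kernel, a fixed base measure and nested designs, satisfying Conditions A and C, with the following property.*

*Let $v$ satisfy Condition B with any $\alpha\in[0,2)$, and let $\delta>0$. There are $c>0$ and truths $\theta_0=\mathcal K\mu_n$ with $\|\mu_n\|\le1$ such that*
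$$\mathbb P\big\{\|\theta-\theta_0\|_n^2\ge n^{e(\alpha)-1-\delta}\big\}\to1.$$
*Here $n^{c_2}\le T\le\exp(n^c)$, any additional moves are $c$-local, and $\theta$ is the state at any deterministic time $t\le\exp(n^c)$ of the last stage.*

*For this kernel the minimax rate in $\|\cdot\|_n^2$ over $\|\mu\|\le1$ is $n^{-2s/(2s+1)+o(1)}$.*

*Proof.* **The kernel.** Let $\mathcal X$ be the Cantor set, identified with binary sequences $(d_1,d_2,\dots)$. The design consists of the $n=4^r$ sequences that vanish after place $2r$. List the functions
$$\sqrt2\,d_{2i}(-1)^{d_{2i-1}}\prod_{a\in\mathcal A}(-1)^{d_a},\qquad i\ge1,\quad\mathcal A\subset\{1,\dots,2i-2\},$$
in order of increasing $i$. The first $(n-1)/3$ are orthonormal for $\|\cdot\|_n$. The others vanish on the design.

Let $\Omega$ be a union of blocks indexed by $j\ge1$ and $0\le l\le j^2$. Block $(j,l)$ has $m=2^j$ points and $\pi$-mass proportional to $j^{-4}$, spread evenly. In order of increasing $j$, give each block the next $m+1$ functions of the list. Call them $f_0$ and $f_\omega$, and let $\bar f$ be the average of the $f_\omega$. Define
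$$K(\cdot,\omega)\equiv\tfrac15m^{1/2-s}\big(f_\omega-\bar f+2^{-l}f_0\big).$$
Different blocks span orthogonal subspaces of $\mathbb R^n$. If $k_\omega\ne0$, then $m\le n$ and $\pi\{\omega\}\ge c/(m\ell^4)$. The points with $k_\omega=0$ have total mass at least $c\ell^{-4}$. This gives Condition A. Condition C follows from
$$D(a)\le\max_m\min\{Cm\ell^4,\,anm^{1-2s}\}\le C\ell^4(an)^{1/(2s)}.$$

Consider a block whose functions are all among the first $(n-1)/3$. Put $H\equiv\sqrt n\,m^{1/2-s}/5$ and $H_0\equiv2^{-l}H$. Let $y_\omega$ be $H$ times the sum of the coefficients located at $\omega$, and let $\bar y$ be the average over the block. The component of $\theta$ in the block is
$$\theta_b=\sum_\omega(y_\omega-\bar y)\frac{f_\omega}{\sqrt n}+\frac{H_0m\bar y}H\,\frac{f_0}{\sqrt n}.\tag{5.1}$$

If $m\asymp n^{1/(2s+1)}$, then $H\asymp m$. Pair the points of the block, and apply Assouad's lemma to the truths $m^{-1}\sum_{\rm pairs}\pm(k_\omega-k_{\omega'})$. This gives a minimax lower bound of order $m/n$, which Theorem 4.2 matches.

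Now let $\kappa_*\equiv n^{1/(2+\alpha(2s-1))}$, so that $\kappa=\kappa_*n^{o(1)}$. Fix a small $\eta>0$, and let the constant of the theorem be $\eta/2$. Choose $j$ with
$$m\asymp\kappa_*^\alpha n^\eta,\qquad\text{so that}\quad H\asymp\kappa_*n^{-\eta(s-1/2)}.$$
Since $m\le Cn^{\alpha/2+\eta}$, formula (5.1) applies. Also $\ell^C\kappa^\alpha=o(m)$.

**The case $\alpha<1$.** For small $\eta$ we have $H/m\to\infty$. Choose $l$ with $H/4<H_0^2\le H$. Let $\mu_n$ be uniform on the block, so that $\theta_0=H_0f_0/\sqrt n$. Fitting this truth requires most of the $y_\omega$ to become large together, and we show that the chain cannot arrange this.

Let $\mathcal N$ count the points of the block with $|y_\omega|>1$. Set
$$\mathcal W\equiv\{\mathcal N\le m/2\},\qquad\partial\equiv\{m/4\le\mathcal N\le m/2\}.$$
The chain can leave $\mathcal W$ only by a move from $\partial$. Under $\Pi$ the $y_\omega$ are independent, and (2.2) gives $\Pi\{|y_\omega|>1\}\le C\ell H^\alpha/m\le n^{-\eta/2}$. Hence
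$$\Pi\{\mathcal N\ge m/4\}\le2^mn^{-\eta m/8}.\tag{5.2}$$

Put $x\equiv(|\bar y|-1)_+$. On $\mathcal W$ we have $\sum(y_\omega-\bar y)^2\ge mx^2/2$, and so
$$|\theta-\theta_0|^2\ge\frac{mx^2}2+H_0^2\Big(1-\frac{m\bar y}H\Big)^2\ge\frac H{16}.$$
Indeed, the second term suffices unless $|\bar y|>H/(2m)$, and in that case $x\ge H/(4m)$. For small $\eta$, $H/16\ge n^{e(\alpha)-\delta}$. It remains to show that the chain stays in $\mathcal W$.

Write $Y=\theta_0+\zeta$ and $V'\equiv V-V(0)$. With probability tending to one, the projection of $\zeta$ on the block has squared norm at most $2m$. On $\mathcal W$, the contribution of the block to $V'$ is then
$$\tfrac12|\theta_b|^2-\langle\theta_b,\theta_0+\zeta\rangle\ge\frac{mx^2}8-m(1+x)-2m\ge-5m.$$
The contribution $V''$ of the other blocks satisfies $\mathbb E_\zeta e^{-\beta V''}\le1$ for $\beta\le1$.

Let $\Lambda\equiv\nu_++2J+\exp(n^{\eta/2})$, which bounds the total rate of moves. By Markov's inequality, with probability tending to one the data satisfy (2.3) with $L=1$ and, for all $k$,
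$$\int_{\mathcal W}e^{-\beta_kV'}d\Pi\le e^{6m},\qquad\int_\partial\Lambda e^{-\beta_kV'}d\Pi\le e^{6m}\int_\partial\Lambda\,d\Pi.\tag{5.3}$$
Fix such data.

Put $A_k'\equiv A_k-\beta_kV(0)\ge-n^2$. Let $\varsigma$ be the first $k$ such that $A_k'>m\sqrt\ell$ or the path has been outside $\mathcal W$ by the start of stage $k$. By (2.4), the expected number of moves from $\partial$ in the first $\exp(n^{\eta/2})$ time units of stage $k$, on the event $\{\varsigma>k\}$, is at most
$$\exp\{n^{\eta/2}+m\sqrt\ell\}\int_\partial\Lambda e^{-\beta_kV'}d\Pi\le e^{-2m}.$$
The last step uses (5.3), Cauchy–Schwarz and (5.2). So the probability of starting outside $\mathcal W$, or of leaving it within the allotted time of a stage $k<\varsigma$, is at most $e^{-m}$.

We show by induction that
$$\mathbb P\{\varsigma\le k\}\le9\ell^{-1/2}+e^{-m},\qquad k\le k_*.\tag{5.4}$$
If this holds for all $i<k$, then Theorem 3.1 applies with $E=\{\varsigma>i\}$ and $\mu=0$. Therefore
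$$\mathbb EA'_{\varsigma\wedge k}\le C+k\ell^C\kappa^\alpha\le m.$$
By (2.4) and (5.3),
$$\mathbb E\big[e^{-A'_{\varsigma\wedge k}}1_{\mathcal W}(X_{\varsigma\wedge k})\big]\le(k+1)e^{6m}\le e^{7m}.$$
Also $X_{\varsigma\wedge k}\notin\mathcal W$ has probability at most $e^{-m}$. So the negative part of $A'_{\varsigma\wedge k}$ has mean at most $8m$, and its positive part has mean at most $9m$. Markov's inequality gives (5.4). Thus the chain stays in $\mathcal W$ for the whole run, with probability tending to one.

**The case $\alpha\ge1$.** Take $\theta_0=0$ and $l=0$, and pair the points of the block. Let $\tau_0\equiv(mn^\eta)^{-1/\alpha}$. Under $\Pi$, a given pair carries an atom with $\tau\ge\tau_0$ except with probability $\exp(-cn^\eta/\ell^4)$. Conditioning on the skeleton gives
$$\Pi\{|y_\omega-y_{\omega'}|\le H\tau_0n^{-\eta}\}\le2n^{-\eta}.$$
Let $\mathcal B$ be the event that this inequality holds for at least half of the pairs. Then $\Pi(\mathcal B)\le e^{-2m}$. By (4.1) and (4.2),
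$$\mathbb P\{X\in\mathcal B\}\le\mathbb P\{\Xi>m\}+e^m\Pi(\mathcal B)\to0.$$
Off $\mathcal B$, (5.1) gives
$$|\theta|^2\ge mH^2\tau_0^2n^{-2\eta}/8\ge\kappa_*^\alpha n^{-C\eta}.$$
Since $\kappa_*^\alpha=n^{e(\alpha)}$, a small $\eta$ completes the proof. ∎

**Remark 5.2.** For $\alpha<1$, Theorem 4.2 shows that the posterior mass of $\mathcal W$ tends to zero when $\eta$ is small. The chain is therefore far from its target throughout the run. By Theorem 4.1 it is nevertheless consistent, at the slower rate.

**Remark 5.3.** Theorem 5.1 is a worst-case statement, and particular kernels may allow better rates below index one. The upper bounds use the annealed burn-in. The exponent $c_2$ is large and grows with $p_0$. We make no claim about the coverage of credible sets computed from the chain.

## 6. Appendix

**Lemma 6.1.** *Let a law on $\mathbb R^J$ have density proportional to $e^{-U}$, where $\nabla U$ is Lipschitz, $\nabla^2U\succeq n^{-2}I$ and $\partial_j^2U\le2\epsilon^{-2}$. Let $\mathcal E_j$ be the Dirichlet form of the Metropolis update of coordinate $j$ with $N(0,\epsilon^2)$ increments. Then*
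$$\operatorname{Var}G\le C(n/\epsilon)^4\sum_j\mathcal E_j(G).$$

*Proof.* Let $\operatorname{Var}_j$ denote variance given the other coordinates. We first show that
$$\operatorname{Var}G\le2(n/\epsilon)^2\sum_j\mathbb E\operatorname{Var}_jG.\tag{6.1}$$
An entropy version of this inequality is due to Ascolani *et al.* [2024]. For $f\in C_c^\infty$, put $\mathcal A_jf\equiv\partial_j^2f-\partial_jU\,\partial_jf$. Integration by parts gives
$$\mathbb E(\mathcal A_jf)^2=\mathbb E\big[(\partial_j^2f)^2+\partial_j^2U\,(\partial_jf)^2\big],\qquad\mathbb E\Big(\sum_j\mathcal A_jf\Big)^2=\mathbb E\big[\|\nabla^2f\|_{HS}^2+\nabla f^T\nabla^2U\,\nabla f\big].$$
Each $\mathcal A_jf$ has mean zero given the other coordinates. So by Cauchy–Schwarz,
$$\operatorname{Cov}\Big(G,\sum_j\mathcal A_jf\Big)^2\le2(n/\epsilon)^2\,\mathbb E\Big(\sum_j\mathcal A_jf\Big)^2\sum_j\mathbb E\operatorname{Var}_jG.$$
The functions $\sum_j\mathcal A_jf$ are dense among centred square integrable functions, and (6.1) follows.

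By Andrieu *et al.* [2024, Theorem 1], consider a potential on $\mathbb R$ that is $a$-strongly convex with $a'$-Lipschitz derivative: its Metropolis chain with $N(0,\epsilon^2)$ increments has spectral gap at least $ca\epsilon^2e^{-2a'\epsilon^2}$. Hence $\mathbb E\operatorname{Var}_jG\le C(n/\epsilon)^2\mathcal E_j(G)$. ∎

Tests of the following kind go back to Birgé [2007].

**Lemma 6.2.** *Let $r=d(\theta_1,\theta_0)$. In either model there is a test of $\theta_0$ against $\{\theta:d(\theta,\theta_1)\le r/10\}$ with both error probabilities at most $e^{-r^2/60}$.*

*Proof.* In the Gaussian model, reject when $\langle Y-\theta_0,\theta_1-\theta_0\rangle>r^2/2$.

In the Poisson model, let $a,a',a''$ be the vectors of square root means under $\theta_0,\theta_1,\theta$. Set $t_i\equiv(a_i'-a_i)/(a_i'+a_i)\in[-1,1]$, and reject when
$$\sum_i t_i(Y_i-a_i^2)>r^2/2.$$
We have $|a_it_i|\vee|a_i't_i|\le|a_i'-a_i|$ and $|a_i''t_i|\le|a_i''-a_i'|+|a_i'-a_i|$. So the statistic has mean zero under $\theta_0$ and mean at least $0.79r^2$ under $\theta$. Under either law, its centred log moment generating function at $\pm1/8$ is at most $1.21r^2/64$. Chernoff's bound gives the claim. ∎

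**Lemma 6.3.** *Let $\bar\alpha\equiv\alpha\vee1$, and suppose that $\kappa\ge1$ and $D(\kappa^{\bar\alpha-2})\le\kappa^{\bar\alpha}=N$, as is implied by (2.1). For $N\le w\le n$ there is $\Theta_w\subset\mathbb R^n$ with $\Pi\{\theta\notin\Theta_w\}\le3e^{-2w}$ that is covered by $\exp\{Cw\ell/\log(ew/N)\}$ Euclidean balls of radius $C\sqrt w$.*

*Proof.* Let $a\equiv\kappa^{\bar\alpha-2}$. Let $P$ be the spectral projection of $a\Sigma$ on $(1,\infty)$, and put $k_\omega^\perp\equiv(I-P)k_\omega$. The hypothesis gives
$$\operatorname{rank}P\le2N,\qquad|k_\omega^\perp|^2\le2\kappa^2,\qquad\int k_\omega^\perp k_\omega^{\perp T}d\pi\preceq I/a.$$
Set $x\equiv w/N$, $t\equiv(N\sqrt x)^{-1/\bar\alpha}$ and $j\equiv\lceil C'w/\log(ex)\rceil$.

By (2.2), the number of atoms with $|u|>t$ is Poisson with mean at most $CN\sqrt x$. For large $C'$ it exceeds $j$ with probability at most $(CN\sqrt x/j)^j\le e^{-2w}$. Also $\sum|u_i|\le n\sum(1+z_i^2)\le n^C$ except with probability $e^{-2w}$, by the exponential moment computed in Lemma 3.2.

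Let $\theta'\equiv\sum_{|u_i|\le t}u_ik_{\omega_i}^\perp$, and define
$$\mathcal Z\equiv\sup\Big\{\langle y,\theta'\rangle:\ |y|\le\sqrt w,\ \sup_\omega|\langle y,k_\omega^\perp\rangle|\le1/t\Big\}.$$
This is a supremum of centred Poisson integrals whose integrands are bounded by one. Their variances are at most $v_0\equiv Ct^{2-\bar\alpha}w/a\le Cw$, and
$$\mathbb E\mathcal Z\le(w\,\mathbb E|\theta'|^2)^{1/2}\le C\sqrt{wN}.$$
For such suprema, Reynaud-Bouret [2003] gives $\mathbb P\{\mathcal Z>2\mathbb E\mathcal Z+C\sqrt{v_0z}+Cz\}\le e^{-z}$. So $\mathcal Z\le Cw$ except with probability $e^{-2w}$.

By the bipolar theorem, $\theta'$ then lies within $C\sqrt w$ of the convex hull of the vectors $\pm Cwt\,k_\omega^\perp$. We use Maurey's sampling argument [Pisier 1981]. Averaging $j$ independent draws approximates any point of this hull with mean square error at most
$$\frac{Cw^2t^2\kappa^2}j\le Cw\,x^{-1/\bar\alpha}\log(ex)\le Cw.$$

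Thus $\theta$ is within $C\sqrt w$ of the sum of a vector in the range of $P$ and at most $2j$ multiples of kernels, with all coefficients bounded by $n^C$. Let $\Theta_w$ be the set of all such $\theta$. By Condition A, the kernels have a net of polynomial size at any polynomial precision. Discretizing the kernels and the coefficients gives a cover of size $\exp\{C(N+j)\ell\}$, as required. ∎

## References

Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* **52**.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. Preprint.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* **18**.

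Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A. and Zhang, S. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In *Proc. COLT*.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* **381**.

Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.* **55**.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82**.

Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* **78**.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

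Naulet, Z. and Barat, É. (2018). Some aspects of symmetric Gamma process mixtures. *Bayesian Anal.* **13**.

Neal, R. M. (2001). Annealed importance sampling. *Stat. Comput.* **11**.

Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* **26**.

Pillai, N. S. and Wolpert, R. L. (2008). Posterior consistency of Bayesian nonparametric models using Lévy random field priors. Manuscript, Department of Statistical Science, Duke University.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Reynaud-Bouret, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* **126**.

Siegel, J. W. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory* **68**.

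Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

Wolpert, R. L., Clyde, M. A. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: Lévy adaptive regression kernels. *Ann. Statist.* **39**.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44**.
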